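# Feasibility and Error Decay of Entanglement Coordination in the Broadcast Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the broadcast network of Nator and Pereg, a sender transmits qubits to two receivers. Each receiver observes a classical sequence that the sender does not see, and the three users must produce a pure state selected by these observations. For finite alphabets and dimensions, we determine which ensembles can be simulated and how fast the optimal error vanishes. Some non-signaling ensembles cannot be simulated at any rate, so the known entropy formula needs an additional hypothesis, and we find the exact one. For every simulable ensemble, and all rates strictly above the entropies, the optimal infidelity at block length $n$ is either exponentially small or asymptotic to $c/n^{2k-1}$. The integer $k$ is determined by cumulants of entanglement spectra, and every $k\ge1$ occurs. We give $c$ exactly, in terms of a higher-order Fisher information. Finally, we discuss the consequences for nonlocal games with quantum answers.

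## I. Introduction

In a coordination problem, the users of a network spend limited communication in order to reach a prescribed joint state. Nator and Pereg [1] studied this task over quantum links (see also the review [2]). In their broadcast network, Alice sends qubits to Bob and Charlie at rates $Q_1$ and $Q_2$. Bob observes $X^n$, Charlie observes $Y^n$, and the $l$th output should be a given pure state $|\sigma^{(X_l,Y_l)}\rangle_{ABC}$. The region stated in [1] is

$$Q_1\ge H(B|X),\qquad Q_2\ge H(C|Y). \tag{1}$$

If Alice knew both sequences, typical projections would give an exponentially small error throughout the interior of (1). However, she knows neither. We ask what her ignorance costs.

Several lines of work are closely related.

1. **Boxes with quantum outputs:** Beckman et al. [3] showed that a non-signaling operation need not be implementable with shared entanglement. Ferrera et al. [4] studied boxes with classical inputs and quantum outputs. They built every bipartite non-signaling pure-state box from entanglement and post-quantum classical boxes.
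2. **The Koashi–Imoto decomposition:** A quantum system splits into a classical label, a part that is correlated with a reference, and a redundant part [5], [6]. We use the version for pure tripartite states [7].
3. **Embezzlement:** A large entangled state can release entanglement while barely changing [8]. Such states absorb differences in entanglement between the branches of a superposition in the quantum reverse Shannon theorem [9]. Leung, Toner, and Watrous [10] gave a single-shot game whose losing probability in dimension $d$ has order $1/\log^2d$. Their upper bound uses a sine profile, which they credit to Shor through Harrow.
4. **Conversion without communication:** For bipartite pure states, the optimal fidelity under local unitaries is determined by the sorted Schmidt coefficients [11], [12]. Asymptotic conversion depends on the variance of the entanglement spectrum as well as its entropy [11], [13].

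*Broadcast coordination.* We show that every ensemble of pure states falls into one of the three classes in Table I. In the first two, the region is (1). In the third, coordination is impossible.

**Table I.** The optimal infidelity at rates in the interior of (1).

| Ensemble | Optimal infidelity | Value of the single-shot game |
|---|---|---|
| Simulable, order $k=\infty$ | exponentially small | $1$, attained in finite dimension |
| Simulable, order $k<\infty$ | $(c+o(1))\,n^{-(2k-1)}$ | $1$, not attained in finite dimension |
| Not simulable | bounded away from $0$ | less than $1$ |

In the middle class, the source is memoryless and finite, yet the error exponent is zero at every finite rate. For $k=1$, the optimal infidelity is asymptotic to

$$\frac{\pi^2V_1}{\Delta^2\,n},$$

where $\Delta$ is the smaller of the two excess rates and $V_1$ is a single-letter variance. To our knowledge, neither the classification nor this error law has appeared before.

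In the achievability proof, Alice spends the excess rate on an embezzling state with a smooth spectrum. The converse is a Cramér–Rao-type argument. It relies on a stability estimate for the Koashi–Imoto label whose constant does not depend on $n$.

Section II contains the model and the results, and Section III treats games. Sections IV and V provide the analysis.

## II. Model Definitions and Results

All alphabets and Hilbert spaces are finite. For a vector $\phi$, we write $\phi_B$ for its marginal on $B$. The supports of the marginals are called local supports. Logarithms are in base 2, except in the analysis, where we use natural logarithms. Formula (5) below does not depend on the base.

### A. Broadcast network

An *ensemble* consists of a distribution $p_{XY}$ with positive marginals, and a unit vector $\sigma^{(x,y)}$ on $ABC$ for each pair with $p_{XY}(x,y)>0$. Let $\sigma^{(x^n,y^n)}=\bigotimes_l\sigma^{(x_l,y_l)}$.

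**Definition 1.** A code of length $n$ and rates $(Q_1,Q_2)$ consists of a state $\psi_{A^nM_1M_2}$ with $\log\dim M_i\le nQ_i$, and channels $\mathcal F^{(x^n)}_{M_1\to B^n}$ and $\mathcal D^{(y^n)}_{M_2\to C^n}$. If $\widehat\rho^{(x^n,y^n)}$ is the resulting state of $A^nB^nC^n$, the *error* is the infidelity

$$\varepsilon=1-\mathbb E\,\langle\sigma^{(X^n,Y^n)}|\,\widehat\rho^{(X^n,Y^n)}\,|\sigma^{(X^n,Y^n)}\rangle,\qquad (X^n,Y^n)\sim p_{XY}^{\otimes n}.$$

Denote the least error by $\varepsilon_n^*(Q_1,Q_2)$. A rate pair is *achievable* if $\varepsilon_n^*(Q_1+\delta,Q_2+\delta)\to0$ for every $\delta>0$. The ensemble is *simulable* if some rate pair is achievable.

**Remark 1.** The trace-norm error used in [1] lies between $2\varepsilon$ and $2\sqrt\varepsilon$, so the achievable rates are the same. Since $\varepsilon$ is affine in $\psi$, we may take $\psi$ to be pure.

### B. Simulable states

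Form the bipartite graph that joins $x$ to $y$ when $p_{XY}(x,y)>0$. Let $U\sim q$ be the connected component that contains $(X,Y)$. Both receivers know $U$.

A sum of vectors on $ABC$ is *bi-orthogonal* if its terms have mutually orthogonal supports on $B$, and also on $C$. We denote such sums by $\bigoplus$. A unit vector is *irreducible* if it is not a bi-orthogonal sum of two nonzero vectors. Two vectors are *equivalent*, $\phi\cong\phi'$, if they are related by unitaries between their local supports on $B$ and on $C$. No operation on $A$ is allowed.

Splitting a state repeatedly and collecting equivalent terms gives its Koashi–Imoto form, $\bigoplus_j\sqrt{p(j)}\,\phi_j\otimes\tau_j$. Here the $\phi_j$ are irreducible and pairwise inequivalent, and each $\tau_j$ is a pure state of Bob and Charlie alone.

Consider the following conditions.

**(C1)** There are states $\sigma^{(u)}$, unitaries $v_x$ on $B$, and unitaries $w_y$ on $C$, such that $\sigma^{(x,y)}$ equals $(v_x\otimes w_y)\sigma^{(u)}$ up to a phase, for every edge $(x,y)$ of each component $u$.

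**(C2)** These states have Koashi–Imoto forms

$$\sigma^{(u)}\cong\bigoplus_j\sqrt{p(j)}\;\phi_j\otimes\tau_{ju}, \tag{2}$$

in which $p(j)>0$ and $\phi_j$ do not depend on $u$.

**Theorem 1.** For an ensemble of pure states, the following are equivalent:

1. The ensemble is simulable.
2. The infimum of the error over all codes, of any length and rates, is zero.
3. Conditions (C1) and (C2) hold.

In this case, $(Q_1,Q_2)$ is achievable if and only if it satisfies (1).

The proof is given in Section IV.

**Example 1 (Phase).** Let $X,Y$ be independent uniform bits and let $A$ be trivial. Consider the phase box of [4],

$$\sigma^{(x,y)}=\tfrac1{\sqrt2}\big(|00\rangle+e^{\mathrm i\vartheta xy}|11\rangle\big).$$

It is non-signaling, and $H(B|X)=H(C|Y)=1$. Under (C1), the unitary $v_1v_0^\dagger$ preserves an EPR pair up to a phase, so it is a scalar. Then $\sigma^{(1,1)}\propto\sigma^{(0,1)}$, which forces $e^{\mathrm i\vartheta}=1$. For any other phase, no rate pair is achievable. Thus the broadcast theorem of [1] holds only under the hypotheses of Theorem 1. Our proofs do not rely on it.

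### C. Optimal error

For a bipartite pure state $\tau$ with squared Schmidt coefficients $\lambda_r$, let $L(\tau)$ be the random variable that equals $-\log\lambda_r$ with probability $\lambda_r$. Its distribution determines the Schmidt coefficients, and its cumulants add under tensor products.

Let $c_r(j,u)$ be the $r$th cumulant of $L(\tau_{ju})$. In particular, $c_1(j,u)$ is the entanglement entropy of $\tau_{ju}$. With $J\sim p$ independent of $U$, define

$$\tilde c_r(j,u)=c_r(j,u)-\mathbb Ec_r(J,u)-\mathbb Ec_r(j,U)+\mathbb Ec_r(J,U),\qquad V_r=\mathbb E\,\tilde c_r(J,U)^2. \tag{3}$$

Thus $V_r=0$ exactly when $c_r(j,u)$ is a function of $j$ plus a function of $u$.

**Definition 2.** The *order* of a simulable ensemble is the least $k\ge1$ with $V_k>0$. If there is none, then $k=\infty$.

The Fisher information of order $k$ of a smooth probability density $f$ on $\mathbb R$ is [14]

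$$\mathcal I_k(f)=\int_{f>0}\frac{f^{(k)}(t)^2}{f(t)}\,dt. \tag{4}$$

Let $\mathcal I_k$ be its infimum over smooth densities that vanish outside $[0,1]$. We verify in Section V that $0<\mathcal I_k<\infty$ and $\mathcal I_1=4\pi^2$.

**Theorem 2.** Consider an ensemble of pure states that satisfies (C1) and (C2) and has order $k$. Suppose that

$$\Delta=\min\{Q_1-H(B|X),\;Q_2-H(C|Y)\}>0 .$$

If $k=\infty$, then $\varepsilon_n^*(Q_1,Q_2)$ is exponentially small in $n$. If $k<\infty$, then

$$\lim_{n\to\infty}n^{2k-1}\,\varepsilon_n^*(Q_1,Q_2)=\frac{\mathcal I_k\,V_k}{4\,(k!)^2\,\Delta^{2k}} . \tag{5}$$

The proof is given in Section V.

**Remark 2.** For a given $\Delta$, the limit does not depend on the states $\phi_j$. It is the same whether Alice's system determines $j$ or carries very little information about it.

**Example 2 (Every order occurs).** Fix $k\ge1$ and let $X=Y=U$ be a uniform bit. For $b\in\{0,1\}$, let $\tau_b$ have squared Schmidt coefficient $2^{-(m+k-1)}$ with multiplicity $2^m\binom km$, for each $0\le m\le k$ of parity $b$. Set

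$$\sigma^{(u)}=\tfrac1{\sqrt2}\big(|000\rangle\otimes\tau_u+|111\rangle\otimes\tau_{1-u}\big).$$

The sum $\sum_m(-1)^m\binom kmm^r$ vanishes for $r<k$ and equals $(-1)^kk!$ for $r=k$. Hence the first $k-1$ cumulants of $L(\tau_0)$ and $L(\tau_1)$ agree, and the $k$th differ by $k!\,2^{1-k}$. The order is therefore $k$, with $V_k=(k!)^24^{-k}$. Both entropies in (1) equal $3k/2$, and for $Q>3k/2$,

$$\varepsilon_n^*(Q,Q)\sim\frac{\mathcal I_k}{4\,(2Q-3k)^{2k}\;n^{2k-1}} .$$

For $k=1$, the target is a GHZ state with an EPR pair attached to one branch, and only the receivers know which branch. The optimal error is then asymptotic to $\pi^2/[(2Q-3)^2n]$.

## III. Nonlocal Games

An ensemble defines a refereed game with quantum answers. Alice hands $A$ to the referee and distributes $M_1,M_2$ to the players. The referee sends the questions $X,Y$, collects $B,C$, and accepts if a projection onto $\sigma^{(X,Y)}$ succeeds. A code of length $n$ wins all $n$ rounds with probability $1-\varepsilon$.

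**Corollary 3.** The single-shot game has value 1 if and only if (C1) and (C2) hold. In that case, a finite-dimensional strategy attains the value if and only if $k=\infty$.

*Proof.* A code of length $n$ yields a code of length 1 with no larger error: discard all outputs but the first, and fix the best values of the other questions. The first claim thus follows from Theorem 1.

A perfect strategy gives $\varepsilon_n^*=0$ at high enough rates, which contradicts (5) if $k<\infty$.

If $k=\infty$, fix $j_0,u_0$. Comparing cumulants shows that $\tau_{ju_0}\otimes\tau_{j_0u}\cong\tau_{ju}\otimes\tau_{j_0u_0}$. Alice distributes $\sigma^{(u_0)}\otimes\bigotimes_u\tau_{j_0u}$. The players apply this equivalence controlled on $j$, which leaves $\sigma^{(u)}$ in a tensor product with the remaining systems. They then apply $v_x$ and $w_y$. ∎

For finite $k$, repeating any fixed single-shot strategy therefore wins all rounds with exponentially small probability. A block strategy at any rates in the interior of (1) can win all rounds with probability tending to 1.

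## IV. Feasibility Analysis

We begin with two lemmas, which are also used in the converse for Theorem 2.

### A. Stability of the label

Let $\phi$ on $ABC$ and $\phi'$ on $AB'C'$ be nonzero vectors, where $B,C,B',C'$ are their local supports. For operators $R:B\to B'$ and $Z:C\to C'$, put

$$\|R\|_*=\|(\phi'_{B'})^{1/4}R\,\phi_B^{1/4}\|_2,\qquad \|Z\|_*=\|(\phi'_{C'})^{1/4}Z\,\phi_C^{1/4}\|_2 .$$

Define $\mu(\phi,\phi')$ as the maximum of $|\langle\phi'|R\otimes Z|\phi\rangle|$ subject to $\|R\|_*=\|Z\|_*=1$. This quantity is invariant under rescaling and equivalence. As the norm of a bilinear form on Hilbert spaces, it is multiplicative under tensor products.

**Lemma 1.** We always have $\mu(\phi,\phi')\le1$. The inequality is strict if $\phi$ and $\phi'$ are irreducible and inequivalent.

*Proof.* Let $\|R\|_*=\|Z\|_*=1$, and define

$$R_z=(\phi'_{B'})^zR\,\phi_B^{-z},\qquad Z_z=(\phi'_{C'})^{-z}Z\,\phi_C^{z},\qquad g(z)=\langle\phi'|R_z\otimes Z_z|\phi\rangle .$$

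The function $g$ is entire and bounded on vertical strips. On the line $\operatorname{Re}z=\frac14$, it is the inner product of the unit vectors $Z_z^\dagger\phi'$ and $R_z\phi$. On $\operatorname{Re}z=-\frac14$, it is the inner product of the unit vectors $R_z^\dagger\phi'$ and $Z_z\phi$. The three-lines theorem gives $|g(0)|\le1$.

If $\mu=1$, choose $R,Z$ with $g(0)=1$. The maximum principle gives $g\equiv1$, so $R_z\phi=Z_z^\dagger\phi'$ for all $z=\frac14+\mathrm is$. Both sides are finite combinations of the functions $\lambda^{\mathrm is}$, $\lambda>0$. Equating a nonzero coefficient yields $\lambda>0$ and new operators $R,Z$ with

$$R\phi=Z^\dagger\phi',\qquad \|R\phi\|=1,\qquad \phi'_{B'}R=\lambda R\phi_B,\qquad \phi'_{C'}Z=\lambda Z\phi_C .$$

These relations imply $\|R^\dagger\phi'\|^2=\lambda$, $\|Z\phi\|^2=1/\lambda$, and $\langle R^\dagger\phi'|Z\phi\rangle=1$. By equality in Cauchy–Schwarz, $R^\dagger\phi'=\lambda Z\phi$. Consequently,

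$$R^\dagger R\,\phi=\lambda Z^\dagger Z\,\phi,\qquad RR^\dagger\phi'=\lambda ZZ^\dagger\phi' .$$

If a Hermitian operator on $B$ and one on $C$ act identically on a vector, their spectral projections split that vector bi-orthogonally. For irreducible $\phi,\phi'$, all four operators above are therefore scalars. Hence $R$ and $Z$ are multiples of unitaries, and $\phi\cong\phi'$. ∎

Next, let $\Psi=\bigoplus_j\Psi_j$ be a unit vector on $AM_1M_2$, bi-orthogonal on $M_1$ and $M_2$. Fix a side $i\in\{1,2\}$ and an eigenbasis of $\Psi_{M_i}$ that respects the blocks. Draw an eigenvector with probability equal to its eigenvalue $\lambda$, and record its label $J$ and the value $T=-\ln\lambda$.

For a function $G(j,t)$, let $\mathbb EG$ and $\|G\|_r$ be the mean and the $L^r$ norm of $G(J,T)$. Primes denote the same quantities for a second unit vector $\Psi'=\bigoplus_j\Psi'_j$ in the same space.

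**Lemma 2.** Suppose that $\mu(\Psi_j,\Psi'_{j'})\le\mu_0<1$ for all nonzero blocks with $j\ne j'$. Let $\delta=\|\Psi-\Psi'\|$. There is a side $i$ on which every $G$ with $|\partial_tG|\le\kappa$ satisfies

$$|\mathbb EG-\mathbb E'G|\le\delta\big(\|G\|_2+\|G\|_2'+2\kappa\big)+\frac{\delta^{3/2}}{(1-\mu_0)^{3/4}}\big(\|G\|_8+\|G\|_8'\big). \tag{6}$$

*Proof.* Define

$$a^{(i)}_{jj'}=\operatorname{Tr}\sqrt{(\Psi_j)_{M_i}}\sqrt{(\Psi'_{j'})_{M_i}},\qquad b_i=\sum_{j\ne j'}a^{(i)}_{jj'},\qquad h_i=\Big\|\sqrt{\Psi_{M_i}}-\sqrt{\Psi'_{M_i}}\Big\|_2 .$$

Then $\sum_{j,j'}a^{(i)}_{jj'}=1-h_i^2/2$. Taking $R$ and $Z$ to be compressions of the identity gives

$$2|\langle\Psi'_{j'}|\Psi_j\rangle|\le\mu(\Psi_j,\Psi'_{j'})\big(a^{(1)}_{jj'}+a^{(2)}_{jj'}\big).$$

Summing over $j,j'$, we obtain

$$\tfrac12(h_1^2+h_2^2)+(1-\mu_0)(b_1+b_2)\le\delta^2 .$$

Choose a side with $h_i\le\delta$. On that side, also $b_i\le\delta^2/(1-\mu_0)$.

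We now use the Nussbaum–Szkoła coupling [15]. Let $|r\rangle$ and $|s\rangle$ run over the two complete eigenbases, with eigenvalues $\lambda_r$ and $\lambda'_s$. Let $G_r,G'_s$ be the corresponding values of $G$, set to zero on the kernels. The matrix $d_{rs}=|\langle r|s\rangle|^2$ is doubly stochastic, and $\sum d_{rs}(\sqrt{\lambda_r}-\sqrt{\lambda'_s})^2=h_i^2$. Moreover,

$$\mathbb EG-\mathbb E'G=\sum_{r,s}d_{rs}\Big[\big(\sqrt{\lambda_r}-\sqrt{\lambda_s'}\big)\big(\sqrt{\lambda_r}\,G_r+\sqrt{\lambda_s'}\,G_s'\big)+\sqrt{\lambda_r\lambda_s'}\,(G_r-G_s')\Big].$$

By Cauchy–Schwarz, the first term contributes at most $h_i(\|G\|_2+\|G\|_2')$.

In the second term, pairs with equal labels contribute at most $\kappa\sum d_{rs}|\lambda_r-\lambda'_s|\le2\kappa h_i$, since $\sqrt{\lambda\lambda'}\,|\ln(\lambda/\lambda')|\le|\lambda-\lambda'|$.

For pairs with different labels, the weights $d_{rs}\sqrt{\lambda_r\lambda'_s}$ sum to $b_i$. Cauchy–Schwarz gives $\sum d_{rs}\sqrt{\lambda_r\lambda_s'}\,|G_r|^4\le\|G\|_8^4$, and likewise for $G'_s$. By Hölder's inequality, these pairs contribute at most $b_i^{3/4}(\|G\|_8+\|G\|_8')$. ∎

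### B. Converse proof

Clearly, statement 1 of Theorem 1 implies statement 2. We show that statement 2 implies (C1) and (C2).

Let $F_{x^n}:M_1\to B^nE_1$ and $D_{y^n}:M_2\to C^nE_2$ be Stinespring isometries of the receivers' channels. If the error for a particular pair $(x^n,y^n)$ is $e$, then there is a unit vector $\eta$ on $E_1E_2$ with

$$\big\|(F_{x^n}\otimes D_{y^n})\psi-\sigma^{(x^n,y^n)}\otimes\eta\big\|^2=2-2\sqrt{1-e}\le e+e^2 . \tag{7}$$

By keeping only the first output and fixing the best values of the other observations, statement 2 provides codes of length 1 whose error tends to zero. We write $\approx$ for a difference that vanishes along this sequence.

*Necessity of (C1).* The output on $AC$ does not depend on $x$. Hence the targets of two edges $(x,y)$ and $(x',y)$ have the same marginal on $AC$, and so they differ by a unitary on $B$. The same holds with the receivers exchanged.

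Fix a component $u$, and let $\sigma=\sigma^{(u)}$ be the target of one of its edges. Growing a spanning tree from this edge defines unitaries $v_x,w_y$ such that (C1) holds on the tree. Apply their inverses to the outputs and to the targets. Every tree edge now has target $\sigma$. Since every vertex meets the tree, all targets in the component have marginals $\sigma_B$ and $\sigma_C$.

For an operator $O$ on the support of $\sigma_B$, there is an operator $\widetilde O$ on $AC$ with $O\sigma=\widetilde O\sigma$. By (7), on each tree edge,

$$F_x^\dagger OF_x\,\psi\approx D_y^\dagger\widetilde OD_y\,\psi .$$

Following paths in the tree, we get $F_x^\dagger OF_x\psi\approx F_{x'}^\dagger OF_{x'}\psi$ for all $x,x'$ in the component. Similarly, $D_y^\dagger O'D_y\psi\approx D_{y'}^\dagger O'D_{y'}\psi$ for $O'$ on the support of $\sigma_C$. Hence, for any operator $O_A$ on $A$, the expectation

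$$\langle\psi|\,O_A\otimes F_x^\dagger OF_x\otimes D_y^\dagger O'D_y\,|\psi\rangle$$

has the same limit on every edge of the component. This limit is the expectation of $O_A\otimes O\otimes O'$ in the target of that edge. All targets thus equal $\sigma$ up to a phase, which proves (C1).

*Reduction to common side information.* Under (C1), the ensemble has the same $\varepsilon_n^*$ as the ensemble $\{q(u),\sigma^{(u)}\}$ with $X=Y=U$. In one direction, the receivers append the unitaries $v_{x_l}$ and $w_{y_l}$. In the other, they fix for each $u^n$ the best pair $(x^n,y^n)$ consistent with it, run the channels for that pair, and undo the unitaries. From now on, we assume $X=Y=U$.

Enlarge $M_1$ and $M_2$ so that all the isometries extend to unitaries. With $\eta^{u^n}$ from (7), set

$$\Psi^{u^n}=(F_{u^n}\otimes D_{u^n})^\dagger\big(\sigma^{(u^n)}\otimes\eta^{u^n}\big). \tag{8}$$

Then (7) bounds $\|\Psi^{u^n}-\psi\|^2$. The local ranks of $\psi$ are unchanged.

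*Necessity of (C2).* Write $\sigma^{(u)}\cong\bigoplus_j\sqrt{p_u(j)}\,\phi_j\otimes\tau_{ju}$ over a common finite list of inequivalent irreducible states, allowing zero weights. By Lemma 1,

$$\mu_0=\max_{j\ne j'}\mu(\phi_j,\phi_{j'})<1, \tag{9}$$

where $\mu_0=0$ if there is only one label. The blocks of $\Psi^u$ are equivalent to multiples of $\phi_j\otimes\tau_{ju}\otimes\eta^u$. Since $\mu$ is multiplicative and at most 1, Lemma 2 applies to $\Psi^u$ and $\Psi^{u'}$. Their distance tends to zero. Taking $G$ to be the indicator of a label gives $p_u=p_{u'}$, which proves (C2).

*Rates.* Write $H_1=H(B|X)=\sum_uq(u)H(\sigma_B^{(u)})$ and $H_2=H(C|Y)$. For every $u^n$, data processing gives

$$2nQ_1\ge I(M_1;A^nM_2)_\psi\ge I(B^n;A^nC^n)_{\widehat\rho^{(u^n)}} .$$

If the error vanishes, then by continuity of entropy, the average of the right-hand side is $2nH_1-o(n)$. Thus $Q_1\ge H_1$, and similarly $Q_2\ge H_2$.

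Achievability of (1) under (C1) and (C2) follows from the direct part of Theorem 2, which is proved next. This completes the proof of Theorem 1.

## V. Optimal Error Analysis

For finite $k$, both directions use a dual description of (4). Call a smooth, compactly supported density $f$ *regular* if, for every $r\ge1$ and $\gamma\in(0,1)$, there is a constant $K$ with $|f^{(r)}|\le Kf^{1-\gamma}$.

**Lemma 3.** Let $\nu$ be a probability measure on an interval of length $\ell$, such that

$$\Big|\int\xi^{(k)}\,d\nu\Big|^2\le I\int|\xi|^2\,d\nu\qquad\text{for all smooth }\xi. \tag{10}$$

For every $\theta>0$, there is a regular density $f$, supported on an interval of length $\ell+\theta$, with $\mathcal I_k(f)\le I$.

*Proof.* By the Riesz representation theorem, $\int\xi^{(k)}d\nu=\int\xi g\,d\nu$ for some $g$ with $\int|g|^2d\nu\le I$. Let $\beta$ be the density proportional to $\exp(-1/[t(\theta-t)])$ on $(0,\theta)$. It is regular, and by Jensen's inequality, so is $f=\beta*\nu$. Furthermore,

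$$f^{(k)}(t)=(-1)^k\int\beta(t-s)g(s)\,d\nu(s).$$

Hence $f^{(k)}(t)^2\le f(t)\int\beta(t-s)|g(s)|^2d\nu(s)$. Divide by $f(t)$ and integrate. ∎

By scaling, the infimum of (4) for an interval of length $\ell$ is $\mathcal I_k\ell^{-2k}$. Lemma 3 thus shows that

$$\text{(10) implies }\ I\ge\mathcal I_k\,\ell^{-2k}. \tag{11}$$

Conversely, a smooth, compactly supported density $f$ satisfies (10) with $I=\mathcal I_k(f)$, by integration by parts and Cauchy–Schwarz. Here we use that $f^{(k)}=0$ almost everywhere on $\{f=0\}$. The infimum can therefore be approached by regular densities.

Taking $\xi=t^k$ gives $\mathcal I_k\ge(k!)^2$, and $\beta$ shows that $\mathcal I_k<\infty$. For $k=1$, Wirtinger's inequality for $\sqrt f$ gives $\mathcal I_1\ge4\pi^2$. The density $2\sin^2\pi t$ on $[0,1]$ satisfies (10) with $I=4\pi^2$, so equality holds.

### A. Achievability proof

Let $\operatorname{dist}(\alpha,\alpha')$ be the Euclidean distance between the sorted Schmidt coefficients of two bipartite pure states, padded with zeros. Local isometries can bring $\alpha$ to this distance from $\alpha'$. Tensoring both with a common state does not increase it.

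**Lemma 4.** Let $k<\infty$ and $\theta>0$, and let $f$ be a regular density supported in $[\theta,\Delta-\theta]$. There are bipartite states $\zeta_n$ of Schmidt rank at most $e^{n(\Delta-\theta)}$ with the following property. Let $\alpha,\alpha'$ be tensor products of $O(n^{2/3})$ of the states $\tau_{ju}$. Suppose that the first $k-1$ cumulants of $L(\alpha)$ and $L(\alpha')$ agree, and that the $k$th differ by $m$. Then, uniformly in $\alpha,\alpha'$,

$$\operatorname{dist}(\zeta_n\otimes\alpha,\;\zeta_n\otimes\alpha')^2\le(1+o(1))\,\frac{m^2\,\mathcal I_k(f)}{4(k!)^2n^{2k}}+o(n^{1-2k}). \tag{12}$$

*Proof.* We describe spectra by counting functions, as in the operator-algebraic treatment of embezzlement [16].

*Step 1: A formula for the distance.* For a bounded nondecreasing function $N$ that vanishes on the negative axis, put

$$P_N(s)=e^{-s}N(s),\qquad a_N(v)=\tfrac12\int\mathbf 1\{N(s)>v\}\,e^{-s/2}ds\quad(v\ge0).$$

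If $N(s)$ counts the squared Schmidt coefficients that are at least $e^{-s}$, then $a_N$ equals the $r$th largest Schmidt coefficient on $[r-1,r)$. The squared norm of the vector is $\int P_N$.

Write $(a_N-a_{N'})^2$ as a double integral over $s<s+r$, and integrate over $v$. This gives $\|a_N-a_{N'}\|_2^2=\int\Gamma(s)\,ds$, where

$$\Gamma(s)=\tfrac12\int_0^\infty e^{-s-r/2}\Big[\big(N(s)-N'(s+r)\big)_++\big(N'(s)-N(s+r)\big)_+\Big]dr .$$

Abbreviate $P=P_N$ and $P'=P_{N'}$. By monotonicity,

$$\Gamma(s)\le|P(s)-P'(s)|. \tag{13}$$

Suppose in addition that both counting functions have slope at least $e^sh$ on $[s,s+1]$, where $h\ge|P(s)-P'(s)|$ and $h>0$. The integrand is then at most $(|P(s)-P'(s)|-hr)_+$, so

$$\Gamma(s)\le\frac{(P(s)-P'(s))^2}{4h}. \tag{14}$$

*Step 2: The state $\zeta_n$.* Let $N_0(s)=n^{-1}\int_{-\infty}^se^tf(t/n)\,dt$. Let $\zeta_n$ be the normalization of the vector with counting function $\lfloor N_0\rfloor$. Its rank is at most $e^{n(\Delta-\theta)}$.

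Tensoring with $\alpha$ replaces $P_N(s)$ by $\mathbb EP_N(s-L(\alpha))$. Since $\int|P_{N_0}-P_{\lfloor N_0\rfloor}|\le e^{-n\theta}$, (13) shows that rounding and normalization have an exponentially small effect. We may thus calculate with $N_0$.

Let $\mathcal E$ be an independent exponential variable of mean 1, and put $W=L(\alpha)+\mathcal E$. After tensoring with $\alpha$,

$$P(nt)=\frac1n\,\mathbb Ef\Big(t-\frac Wn\Big),\qquad \frac{dN}{ds}=\frac{e^s}n\,\mathbb Ef\Big(\frac{s-L(\alpha)}n\Big). \tag{15}$$

Define $W',P',N'$ in the same way from $\alpha'$.

*Step 3: Taylor expansion.* Each cumulant of $W$ and $W'$ of a fixed order is $O(n^{2/3})$. Their $r$th moments agree for $r<k$ and differ by $m$ for $r=k$. For $r>k$, they differ by $O(n^{2(r-k+1)/3})$. Indeed, in the expansion of a moment in cumulants, a monomial that does not cancel contains a cumulant of order at least $k$, and hence has at most $r-k+1$ factors.

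Put $\gamma=1/(12k)$ and expand (15) with a remainder of order $12k$. By regularity,

$$n(P-P')(nt)=\pm\frac{m}{k!\,n^k}f^{(k)}(t)+O(n^{1/3-k})\,f(t)^{1-\gamma}+O(n^{-4k}). \tag{16}$$

Regularity also implies that $f^\gamma$ is Lipschitz.

First consider those $t$ with $f(t)\ge n^{-2k}$, that is, $f(t)^\gamma\ge n^{-1/6}$. A shift of size $O(n^{-1/3})$ changes $f(t)$ by a factor $1+o(1)$. By (15), the slope condition holds at $s=nt$ with $h=(1-o(1))f(t)/n$. By (16), $|P-P'|(nt)=o(h)$, and the last term of (16) is absorbed by the second. Thus (14) applies, and these $t$ contribute at most

$$(1+o(1))\bigg[\frac{|m|\sqrt{\mathcal I_k(f)}}{2\,k!\,n^k}+O(n^{1/3-k})\bigg]^2 .$$

This has the form of the right-hand side of (12).

For the remaining $t$ and large $n$, we have $f(t-W/n)\le2n^{-2k}$ unless $\mathcal E>n^{2/3}$, and likewise for $W'$. By (13) and (15), their contribution is $O(n^{-2k})$. ∎

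*Code construction.* Fix a small $\theta>0$. If $k<\infty$, take $f$ and $\zeta_n$ as in Lemma 4 and set $M=\lceil n^{2/3}\rceil$. If $k=\infty$, let $\zeta_n$ be a product state and set $M=\lceil\theta'n\rceil$, with $\theta'>0$ small compared to $\theta$.

For a nonnegative integer matrix $a$, write $\tau^a=\bigotimes_{j,u}\tau_{ju}^{\otimes a_{ju}}$. Let $\mathsf n$ be the matrix of joint counts of $(j^n,u^n)$, with row sums $\mathbf r$ and column sums $\mathbf s$. By (2),

$$\sigma^{(u^n)}\cong\bigoplus_{j^n}\sqrt{p(j^n)}\;\phi_{j^n}\otimes\tau^{\mathsf n}.$$

Fix nonnegative integer vectors $\bar{\mathbf r}=np+O(1)$ and $\bar{\mathbf s}=nq+O(1)$, each summing to $n$. Let $[\mathbf r,\mathbf s]$ denote an integer matrix with row sums $\mathbf r$ and column sums $\mathbf s$, obtained by rounding each $r_js_u/n$ up or down. It exists by the integrality theorem for network flows. Define

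$$a=[\mathbf r,\bar{\mathbf s}]+M,\qquad b=[\bar{\mathbf r},\bar{\mathbf s}]-[\bar{\mathbf r},\mathbf s]+M,\qquad d=\mathsf n+b-a,$$

where $M$ is added to every entry. The matrix $a$ depends only on $j^n$, and $b$ only on $u^n$. All row and column sums of $d$ vanish.

*Encoding.*

A) Alice prepares $\psi_0\otimes\zeta_n$, where

$$\psi_0=\bigoplus_{j^n}\sqrt{p(j^n)}\;\phi_{j^n}\otimes\tau^a .$$

On each side $i$, she restricts $\psi_0$ to the eigenvalues that are at least $e^{-n(H_i+\theta)}$, and normalizes. She then sends the two shares. Their dimensions are at most $e^{n(H_i+\Delta)}\le e^{nQ_i}$.

B) Given $u^n$, Bob and Charlie choose the environment state $\eta=\zeta_n\otimes\tau^b$, or an arbitrary state if $b$ has a negative entry. Controlled on $j^n$, they apply local isometries that bring $\zeta_n\otimes\tau^a$ as close as possible to $\tau^{\mathsf n}\otimes\eta$. They then discard the environment.

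*Error analysis.* Given $j^n$, the negative logarithm of a random eigenvalue of Bob's share of $\psi_0$ is a sum of $O(n)$ independent bounded terms. Its mean is

$$\sum_jr_j\Big[-\ln p(j)+H\big((\phi_j)_B\big)+\sum_uq(u)c_1(j,u)\Big]+O(M).$$

For $\mathbf r=np$, this equals $nH_1+O(M)$. Apply Hoeffding's inequality to $\mathbf r$ and to this sum, and do the same for Charlie. It follows that Alice's restriction changes $\psi_0$ by an exponentially small amount, which we now neglect.

The blocks $j^n$ are orthogonal. The error is therefore at most the expected squared distance in step B, over independent $J^n\sim p^{\otimes n}$ and $U^n\sim q^{\otimes n}$.

Outside an event of probability $e^{-\Omega(M^2/n)}$, we have $b\ge0$ and $d=O(M)$. Write $d=d_+-d_-$ with positive and negative parts. Since $\tau^{\mathsf n}\otimes\eta\cong\zeta_n\otimes\tau^{a+d}$, the distance is then at most

$$\operatorname{dist}\big(\zeta_n\otimes\tau^{d_-},\;\zeta_n\otimes\tau^{d_+}\big).$$

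Because $d$ has zero row and column sums, the $r$th cumulants of $L(\tau^{d_+})$ and $L(\tau^{d_-})$ differ by $\sum_{j,u}d_{ju}\tilde c_r(j,u)$. This vanishes for $r<k$.

If $k=\infty$, the two states have the same Schmidt coefficients. The distance is zero, and the total error is exponentially small.

If $k<\infty$, each rounded matrix contributes $O(1)$ to the difference of the $k$th cumulants, since $\tilde c_k$ has mean zero in each argument. Hence

$$m=\sum_{l=1}^n\tilde c_k(J_l,U_l)+O(1),\qquad \mathbb Em^2=nV_k+O(\sqrt n).$$

Lemma 4 now gives

$$\limsup_{n\to\infty}n^{2k-1}\varepsilon_n^*\le\frac{V_k\,\mathcal I_k(f)}{4(k!)^2}.$$

By Lemma 3, we can make $\mathcal I_k(f)$ approach $\mathcal I_k\Delta^{-2k}$ as $\theta\to0$. This completes the achievability proof.

### B. Converse proof

Let $k<\infty$. Consider codes of rates $(Q_1,Q_2)$ whose errors satisfy $n^{2k-1}\varepsilon_n\to c<\infty$ along a subsequence. We show that $c$ is at least the right-hand side of (5). We pass to further subsequences without changing notation.

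*Step 1: Two side-information sequences.* By Markov's inequality, the sequences $u^n$ with error at most $n^{-1/2}$ have probability tending to 1. Draw $u^n$ and $u'^n$ independently, conditioned on this set, and let $\Psi,\Psi'$ be their vectors in (8). By (7),

$$\mathbb E\|\Psi-\Psi'\|^2=2\,\mathbb E\|\Psi-\mathbb E\Psi\|^2\le2\,\mathbb E\|\Psi-\psi\|^2\le(2+o(1))\,\varepsilon_n .$$

With probability tending to 1, the joint type of the two sequences is within $n^{-1/4}$ of $q\times q$. We can thus fix such a pair for which $\delta=\|\Psi-\Psi'\|$ satisfies

$$\delta^2\le(2c+o(1))\,n^{1-2k}. \tag{17}$$

Both vectors are bi-orthogonal sums over the labels $j^n$. Distinct labels differ in at least one coordinate. By multiplicativity, Lemma 2 applies with the constant $\mu_0$ of (9), for every $n$. We may assume that it always selects the same side $i$.

*Step 2: The limiting spectrum.* Under $\Psi$, the label $J^n$ has distribution $p^{\otimes n}$, and

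$$T=\sum_{l=1}^nL_l+L(\eta^{u^n}).$$

The pairs $(J_l,L_l)$ and the variable $L(\eta^{u^n})\ge0$ are mutually independent. Given $J_l=j$, the variable $L_l$ is the sum of $L(\tau_{ju_l})$ and an independent variable whose distribution depends only on $j$. By the law of large numbers, $n^{-1}\sum_lL_l\to H_i$ in probability.

Let $\Pi$ project onto the local support of $\psi$ on side $i$, so that $\operatorname{rank}\Pi\le e^{nQ_i}$. Split the weight of the small eigenvalues of $\Psi_{M_i}$ between $\Pi$ and its complement. For any $\theta>0$, this gives

$$\Pr\{T>n(Q_i+\theta)\}\le e^{-n\theta}+\|\Psi-\psi\|^2\to0 .$$

This argument applies on both sides, and $L(\eta^{u^n})$ has the same distribution on both. Hence $L(\eta^{u^n})/n$ is asymptotically confined to $[0,\Delta]$. We may therefore assume that $T/n$ converges in distribution to a measure $\nu$ on $[H_i,H_i+\Delta]$.

Applying (6) with $G=e^{\mathrm ist/n}$ gives, for each fixed $s$,

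$$\mathbb Ee^{\mathrm isT/n}-\mathbb E'e^{\mathrm isT/n}=O(\delta). \tag{18}$$

In particular, the limit under $\Psi'$ is also $\nu$.

*Step 3: A test statistic.* Define

$$g_l(j)=\tilde c_k(j,u_l)-\tilde c_k(j,u'_l),\qquad S(j^n)=\frac1{\sqrt n}\sum_{l=1}^ng_l(j_l).$$

The terms $g_l(J_l)$ are independent, bounded, and centered. Hence $\mathbb ES^8=O(1)$, and the choice of the joint type gives $\mathbb ES^2\to2V_k$.

Let $\chi_{ju}(z)$ be the characteristic function of $L_l$ given $J_l=j$, when $u_l=u$. Since $\tilde c_r=0$ for $r<k$, as $z\to0$,

$$\ln\chi_{ju}(z)=a_j(z)+b_u(z)+\frac{(\mathrm iz)^k}{k!}\tilde c_k(j,u)+O(z^{k+1}),$$

for some functions $a_j,b_u=O(z)$. The term $b_u$ cancels in the ratio

$$\pi_u(j,z)=\frac{p(j)\chi_{ju}(z)}{\sum_{j'}p(j')\chi_{j'u}(z)} .$$

Using $\sum_jp(j)\tilde c_k(j,u)=0$, we find

$$\pi_u(j,z)=\pi^0(j,z)+p(j)\frac{(\mathrm iz)^k}{k!}\tilde c_k(j,u)+O(z^{k+1}), \tag{19}$$

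where $\pi^0(j,z)=p(j)+O(z)$ does not depend on $u$. By independence,

$$\mathbb E\big[Se^{\mathrm izT}\big]=\mathbb Ee^{\mathrm izT}\cdot\frac1{\sqrt n}\sum_{l,j}g_l(j)\,\pi_{u_l}(j,z). \tag{20}$$

The same identity holds under $\Psi'$, with $\pi_{u'_l}$ in place of $\pi_{u_l}$.

Set $z=s/n$. The second factor in (20) is $O(n^{-1/2})$ under both vectors. By (19), its two values differ by

$$n^{1/2-k}\Big[\frac{(\mathrm is)^k}{k!}\,\mathbb ES^2+o(1)\Big].$$

By (17) and (18), the first factors differ by $O(n^{1/2-k})$. Therefore,

$$n^{k-1/2}\Big(\mathbb E\big[S\,\xi(T/n)\big]-\mathbb E'\big[S\,\xi(T/n)\big]\Big)\longrightarrow\frac{2V_k}{k!}\int\xi^{(k)}d\nu \tag{21}$$

for $\xi(t)=e^{\mathrm ist}$, and by linearity for every trigonometric polynomial $\xi$.

*Step 4: The information bound.* Apply (6) to $G(j^n,t)=S(j^n)\,\xi(t/n)$. Here $\kappa=O(n^{-1/2})$, and both $L^8$ norms are bounded.

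The difference between $T/n$ and $H_i+L(\eta^{u^n})/n$ tends to zero in probability, and the latter variable is independent of $S$. Hence

$$\|G\|_2^2\to2V_k\int|\xi|^2d\nu,$$

and the same holds under $\Psi'$. Combining (6), (17), and (21), we obtain

$$\frac{2V_k}{k!}\,\Big|\int\xi^{(k)}d\nu\Big|\le\sqrt{2c}\cdot2\,\Big(2V_k\int|\xi|^2d\nu\Big)^{1/2}.$$

Trigonometric polynomials are dense in $C^k$ on a compact interval. Thus $\nu$ satisfies (10) with $I=4(k!)^2c/V_k$ and $\ell=\Delta$. By (11),

$$c\ge\frac{\mathcal I_k\,V_k}{4(k!)^2\Delta^{2k}} .$$

This completes the proof of Theorem 2. ∎

## VI. Summary and Discussion

### A. Summary

We characterized the pure-state ensembles that an uninformed sender can coordinate with two receivers. The private part of the side information can only select local unitaries. The common part can also select the entanglement that the receivers share in each Koashi–Imoto branch.

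Alice can prepare for the dependence of this entanglement on the branch alone, and on the side information alone. Their interaction fluctuates on the scale $\sqrt n$ and must be absorbed by an embezzling state of $n\Delta$ qubits. A mismatch in the $k$th cumulant disturbs that state by an amplitude of order $\sqrt n/(n\Delta)^k$, which explains the odd powers in (5).

### B. Open problems

Theorem 2 concerns infidelity. For the trace norm and finite $k$, it places the optimal error between the orders $n^{1-2k}$ and $n^{1/2-k}$. The error exponent is thus zero for that criterion as well, but we have not determined the exact asymptotics. We have also not determined the best exponent when $k=\infty$. With three or more receivers, different subsets of receivers may have different common parts, and our spanning-tree argument does not apply.

## References

[1] H. Nator and U. Pereg, "Entanglement coordination rates in multi-user networks," arXiv:2403.11893, 2024.

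[2] H. Natur and U. Pereg, "Quantum coordination and nonlocal games: Theory and applications," arXiv:2608.09540, 2026.

[3] D. Beckman, D. Gottesman, M. A. Nielsen, and J. Preskill, "Causal and localizable quantum operations," *Phys. Rev. A*, vol. 64, 052309, 2001.

[4] C. M. Ferrera, R. Simmons, J. Purcell, D. Collins, and S. Popescu, "Classical-to-quantum non-signalling boxes," arXiv:2303.17268, 2023.

[5] M. Koashi and N. Imoto, "Operations that do not disturb partially known quantum states," *Phys. Rev. A*, vol. 66, 022318, 2002.

[6] P. Hayden, R. Jozsa, D. Petz, and A. Winter, "Structure of states which satisfy strong subadditivity of quantum entropy with equality," *Commun. Math. Phys.*, vol. 246, 2004.

[7] E. Wakakuwa, A. Soeda, and M. Murao, "Markovianizing cost of tripartite quantum states," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] W. van Dam and P. Hayden, "Universal entanglement transformations without communication," *Phys. Rev. A*, vol. 67, 060302, 2003.

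[9] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, "The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] D. Leung, B. Toner, and J. Watrous, "Coherent state exchange in multi-prover quantum interactive proof systems," arXiv:0804.4118, 2008.

[11] K. Ito, W. Kumagai, and M. Hayashi, "Asymptotic compatibility between LOCC conversion and recovery," arXiv:1504.02967, 2015.

[12] I. George and E. Chitambar, "Revisiting pure state transformations with zero communication," arXiv:2301.04735, 2023.

[13] "Entanglement entropy is not all you need: Asymptotic conversion without communication," arXiv:2612.36987, 2026.

[14] S. G. Bobkov, "Fisher-type information involving higher order derivatives," preprint, 2024.

[15] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

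[16] L. van Luijk, A. Stottmeister, R. F. Werner, and H. Wilming, "Embezzlement of entanglement, quantum fields, and the classification of von Neumann algebras," arXiv:2401.07299, 2024.
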